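# Mixed Dimension Embeddings Are Optimal: Memory and Data Limits of Recommendation under Arbitrary Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed dimension embeddings save memory in recommendation systems by storing short vectors for some objects and long vectors for others. We ask whether any other representation could do better. In a latent factor model with an arbitrary query distribution and an arbitrary spectrum, we prove that quantized mixed dimension embeddings asymptotically attain the least error among *all* models stored in $B$ bits. The result needs only that $B$ grows and that the $B$ most frequent pairs carry a vanishing share of the queries, and it is uniform in the rank. The optimal dimensions can be found by minimum cuts and do not depend on popularity alone. Without any condition on the queries, mixed dimensions together with a table of memorized pairs remain optimal up to absolute constants. This yields an explicit error law when data and memory are limited at the same time.

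## 1. Introduction

Embedding tables take up nearly all the memory of a large recommendation model. Many ways to shrink them are in use, among them hashing, pruning, quantization, tensor factorization and distillation. Ginart, Naumov, Mudigere, Yang and Zou [1] proposed mixed dimension (MD) embeddings, which exploit the skew in how often objects are queried.

Their analysis compares MD layers with uniform ones and optimizes the dimensions of a block-wise factorization under a rank additivity assumption. It does not show whether a different kind of model could use the same memory better. It also treats scarce data and scarce memory separately, leaving their combination open. We address both questions in a latent factor model.

Section 2 sets up the problem and Section 3 describes the layers. Section 4 states the theorems, and Section 5 applies them. The proofs are in the Appendix.

**Summary of Contributions:**

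**(1)** We prove that MD layers attain the optimal trade-off between bits and error, leading constant included, unless a few pairs dominate the queries. The lower bound covers every encoder and every decoder.

**(2)** We derive the exact sizing rule. It replaces popularity by an *effective popularity* that depends on an object's position in the query graph.

**(3)** For every query distribution and spectrum, we determine up to absolute constants the error achievable with both limited samples and limited bits. The bounds match for the error averaged over training, and are within a logarithm for the final error.

## 2. Background & Problem Formulation

Let $\mathcal V$ be a finite set of objects, such as users, items or values of categorical features. A query is a pair $e=\{u,v\}$ of distinct objects, drawn with probability $\pi_e=\pi_{uv}$. The distribution $\pi$ is arbitrary. The popularity of $u$ is $p_u=\sum_v\pi_{uv}$. The target is
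$$M_{uv}=x_u^\top\Sigma x_v,\qquad \Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r\ge0),\qquad s_k=\sigma_k^2,\quad \sum_k s_k=1,$$
where the latent vectors $x_u\in\mathbb R^r$ are independent and $\mathbb E\,x_ux_u^\top\preceq\mathbf I$.

**Convention.** Upper bounds on the error hold for every such law of $x=(x_u)$. Lower bounds are for standard Gaussian $x$. Matching bounds are therefore exact for the Gaussian law and minimax over the class. The constants in the theorems are absolute. In particular, they do not depend on $r$.

The class includes nonlinear interaction models. If a function of independent user and item attributes has singular value expansion $\sum_k\sigma_k\phi_k\otimes\psi_k$, take the values of the singular functions as latent vectors.

**Definition: $B$-bit model.** *A possibly randomized encoder sees $x$ and writes a prefix codeword of expected length at most $B$ bits. A decoder maps the word and a query $e$ to a prediction $\hat M_e$. Both know $\pi$, $\Sigma$ and the law of $x$, and they share a random seed independent of $x$, on which the code may depend. We write $D(B)$ for the infimum of the popularity-weighted error $\mathbb E\sum_e\pi_e(M_e-\hat M_e)^2$.*

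**Definition: Learning from clicks.** *Let $g(y)=1/(1+e^{-y})$. Now the encoder sees only $N$ independent samples $(e,y)$ with $e\sim\pi$ and $y\sim\mathrm{Bernoulli}(g(M_e))$. We write $R(N,B)$ for the infimum of $\mathbb E\sum_e\pi_e(g(M_e)-\hat g_e)^2$ over $B$-bit models.*

**Related Works.** The closest converse results concern uniform weights and a flat spectrum. Ordentlich and Polyanskiy [2] found the exact distortion of a Gaussian matrix product when the two factors are encoded *separately*. Mao and Zhang [3], building on [4], bounded the rate-distortion function of a Wishart matrix up to a constant and asked for the sharp constant. We allow joint encoding, arbitrary weights and an arbitrary spectrum.

Papageorgiou [5] allocates embedding dimensions by minimizing a surrogate risk, and [6] analyzes compression by projection followed by quantization. Xi, Yu and Chen [7] treat completion under structured non-uniform sampling, with no memory limit. Combining embeddings with memorized pairs is an idea from the Wide & Deep architecture [8].

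Our proofs borrow several known ideas. We remove posterior correlations with a weak Gaussian observation, as Eldan does [9]. We condition on a few spectral directions, as in mean-field approximation [10, 11]. We use Barvinok's bound for random determinants [12], and the relation between mutual information and cumulative risk [13].

## 3. Mixed Dimension Embedding Layers in Bits

An *allocation* is an array $a\in[0,1)^{\mathcal V\times r}$. It defines the layer
$$\hat x_{uk}=a_{uk}x_{uk}+\sqrt{a_{uk}(1-a_{uk})}\,z_{uk},\qquad \hat M_{uv}=\hat x_u^\top\Sigma\hat x_v,\tag{1}$$
where the $z_{uk}$ are independent standard Gaussians. The noise is realized by vector quantization of the table.

A coordinate with $a_{uk}=0$ is absent. When $a_{uk}$ is nonincreasing in $k$, object $u$ has a vector of dimension $d_u=\#\{k:a_{uk}>0\}$. This is an MD layer in the sense of [1], with zero padding as the projection. Its rate and error are
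$$b(a)=\sum_{u,k}\tfrac12\log_2\frac1{1-a_{uk}},\qquad \Delta(a)=\sum_{\{u,v\}}\pi_{uv}\sum_k s_k(1-a_{uk}a_{vk}).$$
The seed may choose between allocations, so we define
$$D_{\rm MD}(B)=\inf\{\mathbb E\Delta(a):\ a\text{ random},\ \mathbb E\,b(a)\le B\}.$$

## 4. Theoretical Framework

### 4.1 Exact Optimality in the Memory-Limited Regime

Let $h(B)$ be the total probability of the $\lceil B\rceil$ most frequent pairs.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $\pi$, every $\Sigma$ and every $B\ge1$,*
$$D_{\rm MD}(B)-C\,h(B)^{1/14}\ \le\ D(B)\ \le\ D_{\rm MD}(B)+\frac{\log_2(B+1)+5}{B}.$$

Thus no architecture improves on MD layers once $B\to\infty$ and $h(B)\to0$. In the block model of [1], it suffices that $B\to\infty$ while remaining of smaller order than the number of entries in each block. We have not optimized the exponent.

The optimal allocation comes from one problem on the query graph. For $z\ge0$, let $a^*(z)$ be the coordinatewise smallest maximizer over $[0,1)^{\mathcal V}$ of
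$$f_z(a)=z\sum_{\{u,v\}}\pi_{uv}a_ua_v+\sum_u\ln(1-a_u).$$
Define the *effective popularity* $\rho_u=1/\sup\{z:a^*_u(z)=0\}$. It depends only on $\pi$.

**Corollary 4.2.** *For $\theta>0$ put $a_{uk}=a_u^*(s_k/\theta)$. The points $(b(a),\Delta(a))$ lie on the curve $D_{\rm MD}$, and their lower convex envelope is that curve. Each such allocation is nonincreasing in $k$, with dimensions*
$$d_u=\#\{k:\ \rho_u\sigma_k^2>\theta\},\qquad\text{where }\rho_u\le p_u.$$
*On any uniform grid of values, $f_z$ is maximized by one minimum cut.*

As in [1], the dimension is obtained by inverting the spectral decay. However, the argument of the inverse involves $\rho_u$ in place of $p_u$. A coordinate of $u$ is useful only if the partners of $u$ store it too.

### 4.2 Data and Memory Limited Together

We now drop the condition on $h$. Sort the weights at $u$ as $\pi_{u,1}\ge\pi_{u,2}\ge\cdots$, and pad this sequence and $(s_k)$ with zeros. Put $T_u(d)=\sum_{j>d}\pi_{u,j}$ and $\tau(d)=\sum_{k>d}s_k$.

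**Definition: Effective spectrum.** *For $k\ge1$ let*
$$\lambda_{uk}=T_u(k-1)\tau(k-1)-T_u(k)\tau(k)=\pi_{u,k}\,\tau(k-1)+T_u(k)\,s_k.$$

These numbers are nonincreasing in $k$ and sum to $p_u\le1$. Let $\ell(y)=y$ for $y\le1$ and $\ell(y)=1+\ln y$ for $y>1$. Define
$$\Phi(\theta)=\sum_{u,k}\min\{\lambda_{uk},\theta\},\qquad \Psi(\theta)=\theta\sum_{u,k}\ell(\lambda_{uk}/\theta),$$
$$D_0(B)=\min\Big\{\sum_{u,k}\lambda_{uk}4^{-b_{uk}}:\ b_{uk}\ge0,\ \sum_{u,k} b_{uk}\le B\Big\}.$$
So $D_0$ is reverse water-filling over the effective spectrum.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for every $\pi$, $\Sigma$, $B>0$ and $N\ge1$.*

*(1) $\ C^{-1}D_0(CB)\le D(B)\le C\,D_0(B/C)$.*

*(2) $\ C^{-1}[D_0(CB)+\Phi(1/N)]\le R(N,B)\le C\,[D_0(B/C)+\Psi(1/N)]$.*

*(3) The average $\frac1N\sum_{t=1}^NR(t,B)$ satisfies the bounds in (2) with $\Psi(1/N)$ on both sides.*

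We always have $\Psi(1/N)\le(1+\ln N)\Phi(1/N)$. The upper bounds are attained by random mixtures of the layers in Algorithm 1. When learning from clicks, the algorithm is applied to a posterior sample of $x$.

**Algorithm 1: Mixed dimensions with memorized pairs**

*Input:* latent vectors $x$ and a level $\theta>0$.

1. Set $d_u=\#\{k:\lambda_{uk}>\theta\}$. If $d_u\ge1$, set $\eta_u=\theta/(d_u\pi_{u,d_u}+T_u(d_u))$ and $\nu_u=d_u\eta_u+\tau(d_u)$. Otherwise set $\nu_u=1$.
2. For $k\le d_u$, round $x_{uk}$ independently and without bias to an adjacent multiple of $\min\{1,\sqrt{\eta_u/s_k}\}$. Set the other coordinates to zero, and call the result $\hat x_u$.
3. For each pair with $\pi_{uv}(\nu_u+\nu_v)>\theta$, round $M_{uv}-\hat x_u^\top\Sigma\hat x_v$ to the nearest multiple of $\sqrt{\theta/\pi_{uv}}$.
4. Store the resulting integers with an Elias code. Predict $\hat x_u^\top\Sigma\hat x_v$, plus the stored residual if there is one.

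## 5. Case Studies

**Uniform popularity.** Suppose $n$ objects are equally popular and $s_k=1/r$. Then $D_{\rm MD}(nrb)=\Gamma(b)$, the lower convex envelope of $1-(1-4^{-b})^2$. This is the function found in [2].

If all pairs are equally likely and $r=o(n)$, Theorem 4.1 gives $D(nrb)\to\Gamma(b)$ for each fixed $b>0$. A fixed error $D$ therefore costs $(\Gamma^{-1}(D)+o(1))nr$ bits. Since $\Gamma^{-1}(D)\sim\frac12\log_2(1/D)$ as $D\to0$, this confirms, in that order of limits, the constant $1/2$ suggested in [3].

Some condition on $h$ is needed. On a perfect matching, rounding each entry gives a small error with $B=O(n)$, whereas $D_{\rm MD}(B)\to1$ as $r\to\infty$.

**Two block example.** Let queries be uniform over $m$ users and $n\gg m$ items. Users are $n/m$ times more popular than items. Nevertheless, Corollary 4.2 gives both blocks the *same* dimension. Only the precision differs.

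**Zipf popularity.** Let user $i$ meet item $j$ with probability proportional to $i^{-\gamma_1}j^{-\gamma_2}$, and let $\sigma_k\propto k^{-\beta}$. Assume $\gamma_1,\gamma_2,2\beta>1$ and put $\gamma=\min\{\gamma_1,\gamma_2\}$. If $B\ge1$ and both catalogs have at least $\max\{B,N\}$ objects, then
$$R(N,B)\asymp B^{1-\gamma}+N^{1/\gamma-1},$$
with constants depending on the exponents. Memory beyond order $N^{1/\gamma}$ no longer improves the rate.

Until it reaches the order of the rank or of the number of users, the dimension that Algorithm 1 gives an item scales as its popularity to the power $1/(2\beta+\gamma_1-1)$. The exponent in [1] is $1/(2\beta)$. The correction comes from skew among the *users*.

## 6. Conclusion

MD layers reach the information-theoretic limit when queries are spread over many pairs. With memorized pairs added, they are within absolute constants of it for every query distribution.

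These results assume that $\pi$, $\Sigma$ and the latent law are known, and they count the memory of the stored model only. We do not claim efficient algorithms for the vector quantizer in Theorem 4.1 or for posterior sampling. The exact constant with limited data remains open, as does the logarithm in Theorem 4.3(2).

## Appendix: Theoretical Details

Information is measured in nats unless stated otherwise. The symbols $c$, $C$ and $O(\cdot)$ denote absolute constants. For a symmetric matrix, $(\cdot)_+$ and $\min\{\cdot,\kappa\}$ act on its eigenvalues.

### A. Standard Facts

**(F1)** [14] If $I(X;Y)$ is $J$ bits, there is a prefix code for $X$, using a shared seed, of expected length at most $J+\log_2(J+1)+5$. Its output has the same joint law with $X$ as $Y$ does.

**(F2)** [15, 9] Let $X$ have finite fourth moments, and let $y_t=tX+w_t$ for an independent Brownian motion $w$. Put $m(t)=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid y_t)$. Then $I(X;y_t)=\frac12\int_0^tm$ and $m'(t)=-\mathbb E\|\operatorname{Cov}(X\mid y_t)\|_F^2$.

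**(F3)** [16] For a standard Gaussian matrix $G$, $\ \mathbb E\|A_1GA_2\|\le\|A_1\|\|A_2\|_F+\|A_1\|_F\|A_2\|$.

**(F4)** [17, §3.3] We have $\operatorname{tr}(A_1A_2A_3A_4)\le\sum_k\prod_i\operatorname{sv}_k(A_i)$, where $\operatorname{sv}_k$ is the $k$-th largest singular value.

**(F5)** For standard Gaussian $x$ and any $W$,
$$\sum_u\mathbb E\,|\mathbb E[x_u\mid W]|^2\le-\sum_u\mathbb E\ln\det\operatorname{Cov}(x_u\mid W)\le2I(x;W).$$
The first inequality follows from $-\ln\det K\ge\operatorname{tr}(\mathbf I-K)$. The second follows from subadditivity of entropy and the Gaussian maximum entropy bound.

### B. Proof of Theorem 4.1

Mixing an allocation with $a=0$ shows that
$$D_{\rm MD}(B_1)\le D_{\rm MD}(B_2)+1-B_1/B_2\qquad(0\le B_1\le B_2).\tag{2}$$

#### B.1 Upper bound

Comparing the law of $\hat x$ in (1), given $x$, with $\bigotimes_{u,k} N(0,a_{uk})$ shows that $I(x;\hat x)$ is at most $b(a)$ bits.

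The difference $M_{uv}-\hat M_{uv}$ is the sum of $\sum_k\sigma_k(1-a_{uk}a_{vk})x_{uk}x_{vk}$ and three noise terms. These four terms are orthogonal in $L^2$. The second moment of each is largest when $\mathbb E x_ux_u^\top=\mathbb Ex_vx_v^\top=\mathbf I$, and then they add up to $\sum_ks_k(1-a_{uk}a_{vk})$. So the error is at most $\Delta(a)$.

Put the random allocation in the seed. By (F1) and Jensen's inequality, $D(B)\le D_{\rm MD}(B-\log_2(B+1)-5)$. Now apply (2). If the argument of $D_{\rm MD}$ is negative, the claim is trivial.

#### B.2 Lower bound

Put $\varepsilon=h(B)=\delta^{14}$ and $\kappa=4/\delta^2$. We may assume $\delta\le1/2$. Let $W$ consist of the seed and the stored word, so that $I(x;W)\le B\ln2$. The error of the model is at least $1-\mathcal G$, where
$$\mathcal G=\sum_e\pi_e\,\mathbb E\big(\mathbb E[M_e\mid W]\big)^2\le1.$$
Set the weights of the $\lceil B\rceil$ heaviest pairs to zero. This lowers $\mathcal G$ by at most $\varepsilon$. From now on,
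$$\pi_e\le\varepsilon/B,\qquad\sum_e\pi_e\le1,\qquad\sum_up_u\le2.$$
By (2), it suffices to construct a random allocation with
$$\mathbb E\,b(a)\le(1+O(\delta))B,\qquad \mathcal G\le\mathbb E\sum_{\{u,v\}}\pi_{uv}\sum_ks_ka_{uk}a_{vk}+O(\delta).\tag{3}$$

**Step 1: Removing posterior correlations.** Let $y_t=tx+w_t$, with $w$ independent of $(x,W)$. Define
$$\Omega_t=\frac{\mathbf I}{1+t}-\operatorname{Cov}(x\mid W,y_t),\qquad f(t)=(1+t)^2\,\mathbb E\operatorname{tr}\Omega_t\ge0.$$
Apply (F2) with and without conditioning on $W$. It gives
$$f'(t)=(1+t)^2\,\mathbb E\|\Omega_t\|_F^2,\qquad\int_0^t\frac{f(t')}{(1+t')^2}\,dt'=2I(y_t;W)\le2I(x;W).$$
Thus $f$ is nondecreasing, and $f(\delta^2)\le2(1+\delta^2)I(x;W)\le4B$. Hence $f'(t)\le\kappa B$ for some $t\le\delta^2$.

For this $t$, put $\tilde x=\sqrt{1+t}\,\big(x-y_t/(1+t)\big)$ and $\tilde W=(W,y_t)$. The vector $\tilde x$ is standard Gaussian and independent of $y_t$. Moreover,

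- $I(\tilde x;\tilde W)=I(x;W\mid y_t)\le B\ln2$;
- $\operatorname{Cov}(\tilde x\mid\tilde W)=\mathbf I-(1+t)\Omega_t$;
- $\mathbb E(M_e(x)-M_e(\tilde x))^2=2t/(1+t)\le2\delta^2$.

By the triangle inequality, replacing $(x,W)$ with $(\tilde x,\tilde W)$ lowers $\mathcal G$ by at most $O(\delta)$. We may therefore assume
$$\mathbb E\|\operatorname{Cov}(x\mid W)-\mathbf I\|_F^2\le\kappa B.\tag{4}$$

**Step 2: Two fluctuation bounds.** Consider families $U=(U_u)$ of symmetric $r\times r$ matrices, with the Frobenius inner product. Define
$$(LU)_u=\tfrac12\sum_v\pi_{uv}\Sigma U_v\Sigma,\qquad Q(U,V)=\langle U,LV\rangle.$$
The operator $L$ is symmetric. The form $Q$ is nonnegative on pairs of positive semidefinite families. Since $\sum_{k,l}s_ks_l=1$,
$$\|L\|_{\rm HS}^2\le\sum_e\pi_e^2\le\varepsilon/B.\tag{5}$$

Let $\xi_u=x_ux_u^\top-\mathbf I$. These matrices are independent and centered, and $\mathbb E\|\Sigma\xi_u\Sigma\|_F^2\le2$. Hence $\mathbb E\|L\xi\|^2\le\varepsilon/B$. By Cauchy–Schwarz, every random family $V$ with $\mathbb E\|V\|^2\le\kappa B$ satisfies
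$$|\mathbb E\,Q(\xi,V)|\le\sqrt{\varepsilon\kappa}=O(\delta).\tag{6}$$

Next put $H_u=p_u\Sigma^2+\mathbf I/B$ and $\zeta_u=\|H_u^{-1/2}\,2(L\xi)_u\,H_u^{-1/2}\|$. We claim that
$$\mathbb E\zeta_u\le6\sqrt\varepsilon.\tag{7}$$
We may assume $p_u>0$. Let $\Lambda=H_u^{-1/2}\Sigma$ and $J=\operatorname{diag}(\pi_{uv})_v$. Then
$$\|\Lambda\|^2\le1/p_u,\qquad\|\Lambda\|_F^2\le B,\qquad\|J\|\le\varepsilon/B,\qquad\|J\|_F^2\le p_u\varepsilon/B.$$
For an independent copy $x_v'$ of $x_v$, we have $x_vx_v^\top-x_v'x_v'^\top=zz'^\top+z'z^\top$. Here $z,z'=(x_v\pm x'_v)/\sqrt2$ are independent standard Gaussians. Jensen's inequality and two uses of (F3) give
$$\mathbb E\zeta_u\le2\,\mathbb E\|\Lambda GJG'^\top\Lambda\|\le4\|\Lambda\|\|\Lambda\|_F\|J\|_F+2\|\Lambda\|_F^2\|J\|\le6\sqrt\varepsilon.$$

**Step 3: From posterior means to posterior covariances.** Let $m_u$, $K_u$ and $S_u=K_u+m_um_u^\top$ be the mean, covariance and second moment of $x_u$ given $W$. Define
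$$K'_u=\min\{K_u,\kappa\},\qquad X_u=\mathbf I-K'_u,\qquad Y_u=S_u-\mathbf I,\qquad P_u=X_u+Y_u.$$
Then $Y=\mathbb E[\xi\mid W]$ and $m_um_u^\top\preceq P_u\preceq S_u$. By (4), $\mathbb E\|X\|^2\le\kappa B$.

Since $(y-\kappa)_+\le(y-1)^2/\kappa$, (4) also gives $\sum_u\mathbb E\operatorname{tr}(K_u-K_u')\le B$. Combine this with (F5) and with $\ln(y/\kappa)\le(y-\kappa)/\kappa$. We obtain
$$\sum_u\mathbb E\operatorname{tr}P_u\le3B,\qquad-\sum_u\mathbb E\ln\det K'_u\le2B\ln2+B/\kappa.\tag{8}$$

Call $u$ *bad* if $\mathbb E[\zeta_u\mid W]>\delta$, and *good* otherwise. By (7), $u$ is bad with probability at most $6\delta^6$. For good $u$ we have $2(LY)_u\preceq\delta H_u$. Write $P=P^{\rm g}+P^{\rm b}$ according to this classification.

Since $\mathbb EM_e^4\le9$, pairs with a bad endpoint contribute $O(\delta^3)$ to $\mathcal G$. For every pair,
$$\mathbb E[M_{uv}\mid W]=m_u^\top\Sigma m_v+\operatorname{tr}\big(\Sigma\operatorname{Cov}(x_u,x_v\mid W)\big).$$
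The square of the last term is at most $\|\operatorname{Cov}(x_u,x_v\mid W)\|_F^2$. By (4), its $\pi$-weighted mean square is at most $\varepsilon\kappa$.

Also $(m_u^\top\Sigma m_v)^2\le\operatorname{tr}(P_u\Sigma P_v\Sigma)$. The triangle inequality and $\mathcal G\le1$ now give
$$\mathcal G\le\mathbb E\,Q(P^{\rm g},P^{\rm g})+O(\delta)\le\mathbb E\,Q(P^{\rm g},P)+O(\delta).$$
Expand
$$Q(P^{\rm g},P)=Q(X,X)+Q(Y,X)+Q(P^{\rm g},Y)-Q(P^{\rm b},X).$$
We bound the last three terms.

- By (6), $\mathbb E\,Q(Y,X)=\mathbb E\,Q(\xi,X)=O(\delta)$.
- By goodness and (8), $\mathbb E\,Q(P^{\rm g},Y)\le\frac\delta2\sum_u\mathbb E\operatorname{tr}(P_uH_u)\le\frac\delta2(2+3)$.
- We have $X_v\succeq-\kappa\mathbf I$ and $\mathbb E(\operatorname{tr}\Sigma^2S_u)^2\le3$. Therefore
$$-\mathbb E\,Q(P^{\rm b},X)\le\frac\kappa2\sum_up_u\,\mathbb E\big[\mathbf 1_{u\text{ bad}}\operatorname{tr}\Sigma^2S_u\big]\le\kappa\sqrt{18\delta^6}=O(\delta).$$

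We conclude that
$$\mathcal G\le\mathbb E\,Q(X,X)+O(\delta).\tag{9}$$

**Step 4: Removing the encoder's adaptivity.** The family $X$ depends on the stored word, and it need not be positive semidefinite. We average it given a variable that reveals little about $x$.

Let $\mathcal H$ be the span of the eigenvectors of $L$ with eigenvalue above $\mu=\delta/(\kappa B)$. By (5),
$$n_0:=\dim\mathcal H\le\frac{\varepsilon}{B\mu^2}=16\delta^8B,\qquad\operatorname{tr}(L|_{\mathcal H})\le\frac{\varepsilon}{B\mu}=4\delta^{11}.$$
Let $Z$ be the projection of $X$ on $\mathcal H$, plus independent standard Gaussian noise in $\mathcal H$. The capacity formula for the Gaussian channel gives
$$I(x;Z)\le\frac{n_0}2\ln\Big(1+\frac{\kappa B}{n_0}\Big)\le\frac12\sqrt{n_0\kappa B}\le4\delta^3B.\tag{10}$$
If $n_0=0$, then $Z$ is constant and the bound is trivial.

Let a bar denote conditional expectation given $Z$. Every unit coordinate of $X-\bar X$ in $\mathcal H$ has second moment at most one. Hence
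$$\mathbb E\,Q(X,X)-\mathbb E\,Q(\bar X,\bar X)=\mathbb E\,Q(X-\bar X,X-\bar X)\le\mu\kappa B+4\delta^{11}=O(\delta).$$

Put $A_u=(\bar X_u)_+$. Both $A$ and $\bar P=\bar X+\bar Y$ are positive semidefinite, and $\bar X\preceq A$. Therefore
$$\begin{aligned}Q(\bar X,\bar X)&=Q(\bar P,\bar X)-Q(\bar Y,\bar X)\\&\le Q(\bar P,A)-Q(\bar Y,\bar X)\\&=Q(\bar X,A)+Q(\bar Y,A-\bar X)\\&\le Q(A,A)+Q(\bar Y,A-\bar X).\end{aligned}$$
Since $x\to W\to Z$ is a Markov chain, $\bar Y=\mathbb E[\xi\mid Z]$. So (6) bounds the expectation of the last term. Together with (9),
$$\mathcal G\le\mathbb E\,Q(A,A)+O(\delta).\tag{11}$$

**Step 5: The allocation.** Let $c_{uk}$ and $t_{uk}$ be the eigenvalues of $\bar K'_u$ and $\bar S_u$, in increasing order. We have $c_{uk}\le t_{uk}$ because $\bar K'_u\preceq\bar S_u$, and $c_{uk}>0$ almost surely by (8). Set
$$a_{uk}=\Big(1-\frac{c_{uk}}{1-\delta}\Big)_+.$$
The eigenvalues of $A_u$ are $(1-c_{uk})_+\le\min\{1,a_{uk}+\delta\}$. By (F4),
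$$\operatorname{tr}(A_u\Sigma A_v\Sigma)\le\sum_ks_ka_{uk}a_{vk}+2\delta.$$
With (11), this proves the second half of (3).

For the rate, let $\varphi(t)=t-1-\ln t\ge0$. Comparing derivatives on $(0,1-\delta]$ shows that $\big(\ln\frac{1-\delta}t\big)_+\le\varphi(t)/\delta$. Since $c_{uk}\le t_{uk}$,
$$-\ln(1-a_{uk})\le-\ln c_{uk}+\ln t_{uk}+\varphi(t_{uk})/\delta.$$
Sum over $u$ and $k$, and take expectations.

- By concavity of $\ln\det$ and (8), the first term contributes at most $2B\ln2+B/\kappa$.
- The second term contributes at most zero, because $\mathbb E\bar S_u=\mathbf I$.
- We have $\mathbb E\sum_k\varphi(t_{uk})=-\mathbb E\ln\det\bar S_u$ and $\bar S_u\succeq\operatorname{Cov}(x_u\mid Z)$. By (F5) and (10), the third term contributes at most $8\delta^2B$.

Dividing by $2\ln2$ gives the first half of (3). ∎

### C. Proof of Corollary 4.2

We have $\Delta(a)+(2\ln2)\theta\,b(a)=1-\theta\sum_kf_{s_k/\theta}(a_{\cdot k})$. So the stated allocation minimizes this Lagrangian, and the claims about the curve follow by convex duality.

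The function $f_z$ is supermodular, has increasing differences in $(a,z)$, and has compact superlevel sets. By Topkis's theorem [18], it has a smallest maximizer $a^*(z)$, which is nondecreasing in $z$. A left limit of $a^*$ at $z$ is a maximizer no larger than $a^*(z)$, so $a^*$ is left-continuous. Thus $a_u^*(z)>0$ exactly when $z\rho_u>1$.

Optimality in the single coordinate $u$ gives
$$a_u^*=\Big(1-\frac1{z\sum_v\pi_{uv}a_v^*}\Big)_+.\tag{12}$$
So $a^*_u(z)>0$ forces $zp_u>1$, which gives $\rho_u\le p_u$.

On the grid $\{0,1/q,\dots,1-1/q\}$, use the variables $\mathbf 1\{a_u\ge i/q\}$. The objective is then linear plus products with nonnegative coefficients, subject to implication constraints. This is a maximum closure problem, which one minimum cut solves [19]. Rounding an allocation down to the grid does not raise its rate, and raises $\Delta$ by at most $2/q$. ∎

### D. Proof of Theorem 4.3

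Let $\Phi_u$ and $\Psi_u$ be the contributions of $u$ to $\Phi$ and $\Psi$. Direct calculation and Lagrange duality give
$$\Phi_u(\theta)=\min_d\,[d\theta+T_u(d)\tau(d)],\qquad D_0(B)=\sup_{\theta>0}\,[\Psi(\theta)-(2\ln2)\theta B].\tag{13}$$
Also $n\Psi(1/n)=\int_0^n\Phi(1/t)\,dt$. The integrand is nonincreasing and constant on $(0,1]$, so
$$\sum_{t=1}^n\Phi(1/t)\ge\tfrac12\,n\Psi(1/n).\tag{14}$$

#### D.1 The cost of Algorithm 1

**Lemma D.1.** *Algorithm 1 has error $D_\theta$ and expected length $B_\theta$ satisfying $D_\theta+\theta B_\theta\le C\Psi(\theta)$.*

*Proof.* Unbiased independent rounding gives $\mathbb E|\Sigma(x_u-\hat x_u)|^2\le\nu_u$ and $\mathbb E\hat x_u\hat x_u^\top\preceq2\mathbf I$. The residual of a pair is
$$(x_u-\hat x_u)^\top\Sigma x_v+\hat x_u^\top\Sigma(x_v-\hat x_v),$$
so its second moment is at most $4(\nu_u+\nu_v)$.

An Elias code spends $O(1+\ln(1+j^2))$ bits on an integer $j$. Whether or not a pair is memorized, it therefore adds at most $C\theta\,\ell(\pi_{uv}(\nu_u+\nu_v)/\theta)$ to $D_\theta+\theta B_\theta$. Since $\ell$ is subadditive, it suffices to prove, for each $u$,
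$$\sum_{k\le d}\ell\big(\max\{1,s_k/\eta\}\big)+\sum_{k\ge1}\ell(\pi_k\nu/\theta)\le C\Psi_u(\theta)/\theta.\tag{15}$$
Here and below we drop the index $u$.

If $d=0$, the left side is at most $p_u/\theta=\Psi_u/\theta$. Suppose $d\ge1$. Then
$$\theta<\lambda_d\le\big(s_d+\tau(d)/d\big)\big(d\pi_d+T(d)\big),$$
so $\eta\le s_d+\tau(d)/d$ and $\nu\le ds_d+2\tau(d)$.

For $k\le d$, each of $1$, $s_k/\eta$ and $\pi_k\nu/\theta$ is thus at most $\mu_k/\theta$, where $\mu_k=d\pi_ks_k+2\lambda_k$. With $j=\lceil k/2\rceil$ we have $\lambda_j\ge\pi_j\tau(j-1)\ge k\pi_ks_k/2$. Hence $\mu_k\le(4d/k)\lambda_j$, and
$$\sum_{k\le d}\ell(\mu_k/\theta)\le2\sum_{j\le d}\ell(\lambda_j/\theta)+\sum_{k\le d}\ln\frac{4d}k\le5\Psi_u/\theta.$$
The last step uses $d\le\Psi_u/\theta$.

The terms with $k>d$ sum to at most $T(d)\nu/\theta\le d+T(d)\tau(d)/\theta\le\Psi_u/\theta$. This proves (15). ∎

#### D.2 A lower bound for learning

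We use two kinds of labels. *Clicks* have mean $g(M_e)$. *Auxiliary labels* are Bernoulli with mean $\frac14+\frac12g(M_e)$. In both cases one label has Fisher information at most one about $M_e$. Let $\mathcal E_t$ be the weighted Bayes error for $g(M)$ after $t$ samples, with unlimited memory. It is nonincreasing in $t$.

**Lemma D.2.** *For Gaussian $x$, either kind of label, and $t\ge1$, we have $\mathcal E_t\ge c\,\Phi(1/t)$.*

*Proof.* Fix $u$ and reveal all the other latent vectors. Put $z_v=\Sigma x_v$ and $F=\sum_v\pi_{uv}z_vz_v^\top$.

*Reduction to a log-determinant.* The joint score in $x_u$ of the prior and the data has covariance at most $\mathbf I+tF$. By the van Trees inequality [20], any estimator of a smooth bounded function $\psi(x_u)$ has mean square error at least
$$(\mathbb E\nabla\psi)^\top(\mathbf I+tF)^{-1}(\mathbb E\nabla\psi).$$
For $\psi=g(z_v^\top x_u)$ we have $\mathbb E\nabla\psi=\omega(|z_v|)z_v$. Here $\omega(y)=\mathbb Eg'(yG)$, for a standard normal $G$, is positive and decreasing.

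Let $F_{-v}$ omit the term $v$, and put $q=z_v^\top(\mathbf I+tF_{-v})^{-1}z_v$. By the Sherman–Morrison formula,
$$z_v^\top(\mathbf I+tF)^{-1}z_v=\chi(q),\qquad\chi(q)=\frac q{1+t\pi_{uv}q}.$$
Given $F_{-v}$, the variable $q$ is a positive semidefinite Gaussian quadratic form. Call its conditional mean $\bar q$.

The Paley–Zygmund inequality gives $q\ge\bar q/2$ with probability at least $1/12$. Markov's inequality gives $|z_v|^2>24$ with probability at most $1/24$. As $\chi$ is increasing and concave with $\chi(0)=0$,
$$\mathbb E\big[\omega(|z_v|)^2\chi(q)\mid F_{-v}\big]\ge c\,\chi(\bar q)\ge c\,\mathbb E[\chi(q)\mid F_{-v}].$$
Multiply by $\pi_{uv}$ and sum over $v$. The error on the pairs at $u$ is at least
$$c\,\mathbb E\operatorname{tr}F(\mathbf I+tF)^{-1}=c\,\mathcal I'(t),\qquad\mathcal I(t)=\mathbb E\ln\det(\mathbf I+tF).$$

*Comparison with a polynomial.* By the Cauchy–Binet formula, $\det(\mathbf I+tF)$ is a nonnegative combination of squared minors of the Gaussian matrix with rows $x_v$. Its mean is
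$$\mathcal Z(t)=\sum_kw_kt^k,\qquad w_k=k!\,e_k(\pi_{u,\cdot})\,e_k(s),$$
where $e_k$ is the elementary symmetric polynomial. With $c_0=\exp(\mathbb E\ln G^2)\in(0,1)$, we claim
$$\ln\mathcal Z(c_0t)\le\mathcal I(t)\le\ln\mathcal Z(t).\tag{16}$$
The right inequality is Jensen's. For the left one we follow [12].

As a function of one row, the determinant has the form $\alpha+x_v^\top Ax_v$, with $\alpha>0$ and $A\succeq0$. Diagonalize $A$. Concavity of the logarithm, and then convexity of $y\mapsto\ln(\alpha+e^y)$, give
$$\mathbb E\ln(\alpha+x_v^\top Ax_v)\ge\mathbb E\ln(\alpha+G^2\operatorname{tr}A)\ge\ln(\alpha+c_0\operatorname{tr}A).$$
The expression $\alpha+c_0\operatorname{tr}A$ has the same form in each remaining row. Repeating the argument for all rows multiplies each $k\times k$ minor's mean square by $c_0^k$. This proves (16).

Put $c_1=e/c_0$. The function $\mathcal I$ is concave, and $\ln\mathcal Z$ is convex in $\ln t$. So (16) gives
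$$c_1t\,\mathcal I'(t)\ge\mathcal I(c_1t)-\mathcal I(t)\ge\ln\mathcal Z(et)-\ln\mathcal Z(t)\ge\frac{t\mathcal Z'(t)}{\mathcal Z(t)}.$$

*The mean degree.* The last ratio is $\mathbb E\mathsf k$, where $\Pr[\mathsf k=k]\propto w_kt^k$. The complement of any $k$ partners of $u$ has weight at least $T_u(k)$. Hence $(k+1)e_{k+1}(\pi_{u,\cdot})\ge T_u(k)\,e_k(\pi_{u,\cdot})$.

The same inequality holds for $s$ and $\tau$, so $(k+1)w_{k+1}\ge T_u(k)\tau(k)\,w_k$. Multiplying by $t^{k+1}$ and summing gives $\mathbb E\mathsf k\ge t\,\mathbb E[T_u(\mathsf k)\tau(\mathsf k)]$. By (13),
$$2\,\mathbb E\mathsf k\ge\mathbb E\big[\mathsf k+tT_u(\mathsf k)\tau(\mathsf k)\big]\ge t\,\Phi_u(1/t).$$
Thus $\mathcal I'(t)\ge c\,\Phi_u(1/t)$. Summing over $u$ counts each pair twice and proves the lemma. ∎

#### D.3 Assembling the bounds

Let $W$ be the seed and word of a model. Let $\mathsf Y^n$ be $n$ fresh samples, independent of $W$ given $x$. If $\mathrm{KL}_e$ is the divergence from the true label law at $e$ to a prediction made from $W$, then
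$$I(x;\mathsf Y^n)\le I(x;W)+I(x;\mathsf Y^n\mid W)\le I(x;W)+n\sum_e\pi_e\,\mathbb E\,\mathrm{KL}_e.\tag{17}$$
For either kind of label, the chain rule and Pinsker's inequality give
$$I(x;\mathsf Y^n)\ge\tfrac12\sum_{t=0}^{n-1}\mathcal E_t\ge\tfrac12\sum_{t=1}^n\mathcal E_t.\tag{18}$$

**Lower bounds.** Suppose a $B$-bit model predicts $g(M)$ with error $R$. We may assume its predictions lie in $[0,1]$. For auxiliary labels, $\mathrm{KL}_e\le\frac43(g(M_e)-\hat g_e)^2$. Combining (17), (18), Lemma D.2 and (14),
$$B\ln2+\tfrac43nR\ge c\,n\Psi(1/n)\qquad\text{for all }n\ge1.$$
For $\theta\le1$ take $n=\lceil1/\theta\rceil$. Concavity gives $\Psi(1/n)\ge\Psi(\theta)/2$, so $R\ge c\,(\Psi(\theta)-C\theta B)$. This extends to $\theta>1$, where $\Psi$ is constant. By (13), $R\ge c\,D_0(CB)$.

This bound holds even when the encoder sees $x$, so it holds for every learner. Since $g$ is Lipschitz, it also gives the lower bound in (1). The lower bounds in (2) and (3) follow by adding $R(t,B)\ge\mathcal E_t\ge c\,\Phi(1/t)$ and using (14).

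**Upper bounds.** Mix the layers of Algorithm 1 through the seed. Lemma D.1, convex duality and (13) give
$$D(B)\le\sup_\theta\,[C\Psi(\theta)-\theta B]\le C'D_0(B/C').$$

Next apply (17) to clicks and to Algorithm 1 with $\theta=1/N$. For the logistic link, $\mathrm{KL}_e\le(M_e-\hat M_e)^2/8$. By (18) and Lemma D.1,
$$\mathcal E_N\le\frac1N\sum_{t=1}^N\mathcal E_t\le C\Psi(1/N).$$

Finally, after $t$ clicks, draw $x'$ from the posterior. It has the same law as $x$, and $g(M(x'))$ has error $2\mathcal E_t$. Compress $x'$ to $B$ bits as above and apply $g$ to the predictions. The triangle inequality gives
$$R(t,B)\le4\mathcal E_t+C\,D_0(B/C).$$
This proves the upper bounds in (2) and (3). ∎

### E. Details of the Case Studies

**Uniform popularity.** If $p_u=2/n$ for all $u$, then $\sum_{\{u,v\}}\pi_{uv}a_ua_v\le\frac1n\sum_ua_u^2$, with equality for constant $a$. Jensen's inequality gives $D_{\rm MD}(nrb)\ge\Gamma(b)$, and mixing constant allocations gives equality. On the complete graph, $h(nrb)=O(r/n)$ for fixed $b$.

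**Two block example.** The smallest maximizer is invariant under automorphisms of the query graph, so it is constant on each block. By (12), it is positive on one block exactly when it is positive on the other.

**Zipf popularity.** For item $j$ we have $\lambda_{jk}\lesssim j^{-\gamma_2}k^{-(\gamma_1+2\beta-1)}$. A matching lower bound holds for $k=1$, and whenever $k$ is at most half of both the rank and the number of users. The bound for users is symmetric. This gives the stated dimensions.

Since $\gamma_i+2\beta-1>\gamma$, summing over $k$ gives $\#\{(u,k):\lambda_{uk}>\theta\}\lesssim\theta^{-1/\gamma}$. Hence $\Phi(\theta),\Psi(\theta)\lesssim\theta^{1-1/\gamma}$ and $D_0(B)\lesssim B^{1-\gamma}$. The terms with $k=1$ in the catalog with exponent $\gamma$ give matching lower bounds for $\Phi(1/N)$ and $D_0(CB)$. Theorem 4.3(2) then yields the rate.

## References

[1] A. A. Ginart, M. Naumov, D. Mudigere, J. Yang and J. Zou. Mixed dimension embeddings with application to memory-efficient recommendation systems. arXiv:1909.11810.

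[2] O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780.

[3] C. Mao and S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.

[4] K. Lee, Y. Wu and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory*, 64(3).

[5] V. E. Papageorgiou. Optimal allocation of embedding dimensions under finite-sample constraints. arXiv:2608.24592.

[6] Configuring project-then-quantize embedding compression: an exact distortion-rate law and recall prediction. arXiv:2612.17664.

[7] X. Xi, C. L. Yu and Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.

[8] H.-T. Cheng et al. Wide & deep learning for recommender systems. *DLRS*, 2016.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

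[10] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 2016.

[11] A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields*, 2017.

[12] A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Struct. Algorithms*, 1999.

[13] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.

[14] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[15] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[17] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

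[18] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

[19] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Manage. Sci.*, 1976.

[20] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
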